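# Short Proofs for the Machine Learning-Powered Combinatorial Clock Auction

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theory behind the machine learning-powered combinatorial clock auction (ML-CCA) of Soumalias, Weissteiner, Heiss and Seuken. Their universality theorem states that *multiset monotone-value neural networks (mMVNNs)* represent exactly the monotone, normalized value functions. Previous proofs of this and related results sort the bundles by value, build a subnetwork for each level set, and recover the function from a telescoping sum. We replace these three steps with one identity: two bounded ReLUs add an XOR bid to an existing network. We also derive the two theorems on the auction's clearing objective from one classical inequality. All three theorems are proved in full, and no proof relies on an external result.

## 1 Introduction

In a *combinatorial auction*, the auctioneer must learn enough about the bidders' values for bundles to allocate the items well. The ML-CCA (Soumalias et al. 2024) does so by fitting one neural network per bidder and choosing the next prices to minimize a *clearing objective* $W$.

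Three theorems support this design. The networks can express every monotone, normalized value function (Theorem 1). Minimizing $W$ finds clearing prices whenever they exist (Theorem 2). Finally, $W$ is convex, with excess supply as a subgradient (Theorem 3). Soumalias et al. do not designate one of these as their main theorem, so we prove all three and keep their numbering.

### 1.1 Existing Proofs

Weissteiner et al. (2022) proved universality for items of unit capacity, and Soumalias et al. (2024) extended their construction to multisets. Mikulincer and Reichman (2022) proved the corresponding interpolation theorem for threshold networks, and Sartor, Sinigaglia and Susto (2025) treated more general activations. The proof of Mikulincer and Reichman is the simplest that we know. All four follow the same plan:

(i) build neurons that compare the input with a fixed point;

(ii) sort the points by value;

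(iii) combine the comparisons into indicators of level sets, and verify these against the ordering;

(iv) weight the indicators by successive differences of values, and telescope.

For Theorem 3, Soumalias et al. prove four lemmas. These use Danskin's theorem, the sum rule for subdifferentials, and the almost-everywhere differentiability of convex functions. For Theorem 2, they give three separate computations followed by a reduction to the unconstrained problem.

### 1.2 Our Contributions

1. We prove universality without steps (ii)–(iv) (Section 3). They are replaced by identity (3), which is checked by setting one bit to 0 and to 1. The resulting networks have width at most $2m+1$ for $m$ distinct items, whatever the capacities.
2. We deduce Theorems 2 and 3 from inequality (4), in a few lines each (Section 4). This also gives a smaller Lipschitz constant.
3. Independently of these proofs, we show that two hidden layers do not suffice for universality (Appendix A). This answers a question raised by Soumalias et al. and, for threshold networks, by Mikulincer and Reichman.

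### 1.3 Further Related Work

Writing a monotone value function as a maximum of atomic bids is the standard *XOR representation* (Nisan 2000; Sandholm 2002). Hanin and Sellke (2017) built narrow ReLU networks that carry the input forward while updating a running maximum. We borrow that layout. Their update uses negative weights, which mMVNNs forbid. Sill (1997) obtained monotone networks by making maximum and minimum gates part of the architecture.

The objective $W$ is the Lyapunov function of Ausubel (2006). Its link to clearing prices comes from the linear programs of Bikhchandani and Mamer (1997) and Bikhchandani and Ostroy (2002). Closest to Section 4 is the work of Paes Leme and Wong (2017, Section 3). Their dual program contains inequality (4), and they obtain the subgradient from an envelope theorem.

### 1.4 Scope and Limitations

To our knowledge, the use of identity (3) and the lower bound in Appendix A are new. Section 4 consists of weak duality and textbook reasoning about a finite maximum of affine functions. It shortens the original proofs and removes their tools, but we claim no advance over that folklore.

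Theorem 1 places no bound on depth. Our networks are deep and narrow, whereas the earlier ones are shallow and wide. Appendix A also recovers the known construction with three hidden layers.

## 2 Preliminaries

There are $n\ge1$ bidders and $m\ge1$ distinct items, and item $j$ has $c_j\ge1$ copies. The set of *bundles* is
$$\mathcal X=\prod_{j=1}^m\{0,\dots,c_j\}.$$
Inequalities between vectors or matrices are meant entrywise. Bidder $i$ has a value function $v_i:\mathcal X\to\mathbb R$.

An *allocation* $a\in\mathcal X^n$ has *welfare* and *excess supply*
$$V(a)=\sum_i v_i(a_i),\qquad s(a)=c-\sum_i a_i.$$
The *feasible* allocations form the set $\mathcal F=\{a:s(a)\ge0\}$. An allocation is *efficient* if it maximizes $V$ over $\mathcal F$.

Prices are vectors $p\in\mathbb R^m_{\ge0}$. We call $a\in\mathcal X^n$ a *demand profile at $p$* if each $a_i$ maximizes $v_i(x)-\langle p,x\rangle$ over $x\in\mathcal X$. Demand profiles exist because $\mathcal X$ is finite. They need not be unique or feasible.

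## 3 Universality of Multiset MVNNs

In this section, we recall the architecture and then build any admissible value function one bid at a time. The *bounded ReLU* with cutoff $t>0$ is
$$\varphi_t(z)=\min(t,\max(0,z)).$$

**Definition 1 (mMVNN; Soumalias et al. 2024).** An mMVNN with $L$ hidden layers is a function $x\mapsto A^{L+1}h^L$ from $\mathcal X$ to $\mathbb R_{\ge0}$, where
$$h^0=(x_1/c_1,\dots,x_m/c_m),\qquad h^k=\varphi_{t_k}(A^kh^{k-1}+b^k)\quad(1\le k\le L).$$
The weight matrices satisfy $A^k\ge0$, the bias vectors satisfy $b^k\le0$, and $\varphi_{t_k}$ acts entrywise. The depth and the layer widths are arbitrary.

A function $v$ on $\mathcal X$ is *monotone* if $x\le y$ implies $v(x)\le v(y)$. It is *normalized* if $v(0)=0$.

**Theorem 1 (Multiset Universality).** *A function $v:\mathcal X\to\mathbb R_{\ge0}$ is an mMVNN if and only if it is monotone and normalized.*

*Proof.* Every layer preserves order and maps $0$ to $0$, so every mMVNN is monotone and normalized.

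Conversely, let $v$ be monotone and normalized. Put $B_y(x)=1$ if $x\ge y$, and $B_y(x)=0$ otherwise. Then
$$v=\max_{y\in\mathcal X\setminus\{0\}}v(y)\,B_y. \tag{1}$$
The zero function is an mMVNN. It therefore suffices to show that $\max(f,wB_y)$ is an mMVNN whenever $f$ is an mMVNN, $y\ne0$ and $w>0$.

Let $T$ be an upper bound for $f$ and all the $c_j$, and write $|y|=\sum_jy_j\ge1$. We have
$$B_y(x)=\varphi_1\Big(\sum_{j:\,y_j>0}\varphi_{y_j}(x_j)-(|y|-1)\Big), \tag{2}$$
$$\max(f,wB_y)=\varphi_w(f+wB_y)+\varphi_T(f-w). \tag{3}$$
The sum in (2) is $\sum_j\min(x_j,y_j)$, which equals $|y|$ if $x\ge y$ and is at most $|y|-1$ otherwise. The right side of (3) equals
$$\begin{cases}\min(w,f)+\max(0,f-w)=f&\text{if }B_y=0,\\ w+\max(0,f-w)=\max(f,w)&\text{if }B_y=1.\end{cases}$$

Formulas (2) and (3) append three layers to the network for $f$, with non-negative weights and non-positive biases. The signals $x_j=c_jh^0_j$ and $f$ reach the layers that use them through neurons $\varphi_T$, which leave them unchanged. Finally, the rescaling $\varphi_t(z)=t\,\varphi_1(z/t)$ gives all neurons the same cutoff. The result is an mMVNN. ∎

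**Remark 1 (Size).** The bids can be inserted in any order and can share the $m$ neurons per layer that carry $x$. The three layers for one bid then have at most $2m+1$, $m+2$ and $m+2$ neurons. Hence a maximum of $q\ge1$ atomic bids is represented with $3q$ hidden layers, width at most $2m+1$, and $O(mq)$ nonzero weights. For arbitrary $v$, this is $O(m|\mathcal X|)$ nonzero weights. The level-set layer of the original construction alone has $\binom{|\mathcal X|}{2}$.

## 4 The Clearing Objective

In this section, we prove the two theorems behind the ML-CCA's price updates. The $v_i$ are arbitrary real functions on $\mathcal X$, so the results apply both to true values and to trained mMVNNs.

**Definition 2 (Clearing Objective).** For $p\ge0$, set
$$U(p,v_i)=\max_{x\in\mathcal X}\{v_i(x)-\langle p,x\rangle\},\qquad R(p)=\max_{a\in\mathcal F}\sum_i\langle p,a_i\rangle,$$
$$W(p)=R(p)+\sum_iU(p,v_i).$$

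No feasible allocation earns more than $\langle p,c\rangle$, and giving everything to one bidder earns exactly that. Thus $R(p)=\langle p,c\rangle$.

**Definition 3 (Clearing Prices).** Prices $p$ *support* $a\in\mathcal F$ if $a$ is a demand profile at $p$ and $\sum_i\langle p,a_i\rangle=R(p)$. Prices that support some feasible allocation are *clearing prices*.

Summing the inequalities $U(p,v_i)\ge v_i(a_i)-\langle p,a_i\rangle$ and adding $\langle p,c\rangle$ gives, for every $a\in\mathcal X^n$,
$$W(p)\ge V(a)+\langle p,s(a)\rangle,\quad\text{with equality iff $a$ is a demand profile at $p$.} \tag{4}$$
If $a$ is feasible, then $\langle p,s(a)\rangle=R(p)-\sum_i\langle p,a_i\rangle\ge0$. So for every $a\in\mathcal F$,
$$W(p)\ge V(a),\quad\text{with equality iff $p$ supports $a$.} \tag{5}$$

**Theorem 2.** *Let $C$ be the set of prices at which some demand profile is feasible. If clearing prices exist, then every minimizer $p'$ of $W$ over $C$ is a clearing price vector, and every allocation supported by $p'$ is efficient. The same holds with $\mathbb R^m_{\ge0}$ in place of $C$.*

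*Proof.* Let $p$ support $a$. Then $p\in C$, so in both cases minimality and (5) give
$$V(a)\le W(p')\le W(p)=V(a).$$
By (5), $p'$ supports $a$. If $a'$ is any allocation supported by $p'$, then (5) gives $V(a')=W(p')\ge V(\tilde a)$ for all $\tilde a\in\mathcal F$. ∎

**Theorem 3.** *The function $W$ is convex, Lipschitz-continuous with constant $\max(1,n-1)\|c\|_2$, and almost everywhere differentiable on $\mathbb R^m_{\ge0}$. For every $p$ and every demand profile $a$ at $p$, the vector $s(a)=c-\sum_ia_i$ is a subgradient of $W$ at $p$. For almost every $p$, it is the gradient.*

*Proof.* By (4), $W$ is the maximum of the finitely many affine functions $p\mapsto V(a)+\langle p,s(a)\rangle$. Their slopes satisfy $-(n-1)c\le s(a)\le c$. So each is convex and has the stated Lipschitz constant, and taking a maximum preserves both properties.

Let $a$ be a demand profile at $p$. Subtracting the equality (4) at $p$ from the inequality (4) at any $\tilde p\ge0$ gives
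$$W(\tilde p)-W(p)\ge\langle\tilde p-p,s(a)\rangle.$$
Thus $s(a)$ is a subgradient.

Almost every $p$ has positive entries and avoids the finitely many hyperplanes
$$\langle p,x-y\rangle=v_i(x)-v_i(y),\qquad 1\le i\le n,\quad x,y\in\mathcal X,\ x\ne y.$$
At such a $p$, each bidder $i$ strictly prefers $a_i$ to every other bundle. These finitely many strict inequalities persist in a neighborhood of $p$. By (4), $W$ is affine there, with gradient $s(a)$. ∎

**Remark 2 (Lipschitz Constant).** The original proof gives the constant $(n+1)\|c\|_2$. The constant above is optimal. For $v_i(x)=\sum_jx_j$, the gradient is $-(n-1)c$ when all prices lie in $(0,1)$, and it is $c$ when all prices exceed $1$.

## 5 Conclusion

The three theorems follow from two finite maxima. A monotone, normalized value function is a maximum of atomic bids, and identity (3) lets an mMVNN absorb these one at a time. The clearing objective is a maximum of affine functions indexed by allocations, which yields both its economic and its analytic properties.

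## Appendix A: The Number of Hidden Layers

In this section, we show that three is the least number of hidden layers for which mMVNNs are universal on all multiset domains. The proofs of Theorems 1–3 do not use this.

### A.1 Three Hidden Layers Suffice

We restate the construction of Mikulincer and Reichman (2022) using (2). Given a monotone, normalized $v$, list the nonzero bundles $y^1,\dots,y^K$ so that the values $w_k=v(y^k)$ are nondecreasing, and put $w_0=0$. Then
$$v=\sum_{k=1}^K(w_k-w_{k-1})\,\varphi_1\Big(\sum_{l\ge k}B_{y^l}\Big).$$
Both sides vanish at $0$. For $x\ne0$, let $r$ be the largest index with $y^r\le x$. The right side telescopes to $w_r$, which equals $v(x)$ by (1). Substituting (2) and rescaling the cutoffs gives an mMVNN with three hidden layers.

### A.2 Two Hidden Layers Do Not Suffice

Let $m=4$ and $c=(3,3,3,3)$, and consider the bundles
$$y=(2,2,0,0),\quad y'=(0,0,2,2),\quad z=(3,1,3,1),\quad z'=(1,3,1,3).$$
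The first step below adapts the comparison that Mikulincer and Reichman (2022) use to rule out one hidden layer.

**Proposition A.1.** *Let $F$ be a feedforward network with two hidden layers, an affine output, non-negative weights, arbitrary biases and nondecreasing activations. Then*
$$F(0)+F(y)+F(y')\le F(z)+F(z')+F(c). \tag{6}$$
*Consequently, $F$ differs from the monotone, normalized function $v=\max(B_y,B_{y'})$ by at least $1/6$ at some bundle.*

*Proof.* Let $h$ be a first-layer neuron with weight vector $\omega\ge0$, and put $S=\sum_j\omega_j$. The numbers $\langle\omega,y\rangle$ and $\langle\omega,y'\rangle$ are non-negative and sum to $2S$. So the smaller is at most $S$ and the larger is at most $2S$. The numbers $\langle\omega,z\rangle$ and $\langle\omega,z'\rangle$ are both at least $S$ and sum to $4S$, so the larger is at least $2S$. Comparing smaller with smaller and larger with larger gives
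$$h(y)+h(y')\le h(z)+h(z').$$

The input $g$ of a second-layer neuron is a constant plus a non-negative combination of such $h$. It therefore satisfies the same inequality, and so $\min(g(y),g(y'))\le\max(g(z),g(z'))$. The neuron's output $u$ is a nondecreasing function of $g$ and is monotone on $\mathcal X$. Hence
$$\begin{aligned}\min(u(y),u(y'))&\le\max(u(z),u(z')),\\ \max(u(y),u(y'))&\le u(c),\\ u(0)&\le\min(u(z),u(z')).\end{aligned}$$
Adding these proves (6) for $u$. It follows for $F$, which is a constant plus a non-negative combination of such $u$.

For $v$, the left side of (6) is $2$ and the right side is $1$. The absolute errors of $F$ at these six bundles therefore sum to at least $1$. ∎
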